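# Optimal Use of Both Best Responses in First-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Introduction.** Steinhardt and Huggins [1] solve a saddle-point problem to accuracy $\varepsilon$ with $O(r^2/\varepsilon)$ best responses by each player, when one player's cost is strongly convex and the other's domain has radius $r$. For conditional gradient, the two responses are a gradient evaluation and a linear minimization. We give an algorithm in Hilbert space whose two counts depend on the Kolmogorov widths of the domain, of which the radius is the first. If the widths decay like $rn^{-s}$ and $Q=r^2/\varepsilon$, the counts have the following orders.

| | Linear minimizations | Gradients |
|---|---|---|
| Boosted mirror descent [1] | $Q$ | $Q$ |
| Conditional gradient sliding [2] | $Q$ | $Q^{1/2}$ |
| This paper | $Q^{1/(2s+1)}$ | $Q^{1/\max(2,\,2s+1)}$ |
| This paper, approximating subspaces given | $Q^{1/(2s+1)}$ | $Q^{1/(2s+2)}$ |

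In each of the last two rows, one run attains both counts, and we prove that no deterministic method improves either. In particular, $T$ best responses by each player give error $O(r^2/T^{1+2s})$ in place of $O(r^2/T)$.

**Setup.** Let $H$ be a real Hilbert space, let $\Theta\subseteq H$ be bounded and convex, and let
$$L(u,\theta)=h(u)+\langle u,\theta\rangle-R(\theta).$$
Here $R:\Theta\to\mathbb R$ is convex, and $h:H\to\mathbb R\cup\{\infty\}$ is proper, closed and 1-strongly convex. Write
$$L(u)=\max_{\theta\in\Theta}L(u,\theta)=h(u)+R^*(u),\qquad D(\theta)=\min_uL(u,\theta),\qquad L_*=\min_uL(u).$$
The *gap* $L(u)-D(\theta)$ bounds both the *primal error* $L(u)-L_*$ and the *dual error* $L_*-D(\theta)$.

We access the problem only through the two best responses of [1], which we assume exist:

- The *$h$-oracle* takes $\theta\in H$ and returns $\arg\min_u h(u)+\langle u,\theta\rangle$.
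- The *$R$-oracle* takes $u\in H$ and returns any element of $\arg\max_{\theta\in\Theta}\langle u,\theta\rangle-R(\theta)$.

Each also returns the optimal value of its problem.

We say that $\Theta$ *has widths* $r=d_1\ge d_2\ge\cdots$ if, for every $n$, all of $\Theta$ lies within distance $d_n$ of some subspace $V_n$ of dimension less than $n$. The boundedness hypothesis of [1] is the case $d_n\equiv r$. Define
$$S(\delta)=1+\sum_{n:\,d_n>\delta}\log\frac{2d_n}{\delta},$$
so that $S(r)=1$. Our bounds use the quantities
$$N_R(\varepsilon)=\inf_{\delta>0}\Big\{S(\delta)+\frac{\delta^2}{\varepsilon}\Big\},\quad N_h(\varepsilon)=\inf_{\delta>0}\Big\{S(\delta)+\delta\sqrt{\frac{S(\delta)}{\varepsilon}}\Big\},\quad N_h^\circ(\varepsilon)=\inf_{\delta>0}\Big\{S(\delta)+\frac{\delta}{\sqrt\varepsilon}\Big\}.$$
They satisfy $N_h^\circ\le N_h\le\frac32N_R$. Unless stated otherwise, an algorithm knows the numbers $d_n$ but neither $\Theta$ nor the subspaces $V_n$.

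**Primal algorithm.** One call to each oracle gives $u_1=\arg\min h$ and a best response $\theta_1$ to it. Translate $u_1$ to the origin, absorbing the resulting linear term into $R$, and subtract constants. We may then assume
$$h(0)=0,\qquad h(u)\ge\tfrac12\|u\|^2,\qquad R\ge R(\theta_1)=0.$$
Let $\Theta_0=\{\theta\in\Theta:R(\theta)\le4r^2\}$. The algorithm has two components.

The first is a lower model of $L$. A *cut* is an affine function $\langle\cdot,\theta\rangle-w$ with $\theta\in\Theta$ and $w\ge R(\theta)$. Convex combinations of cuts are cuts, and an $R$-call at $u$ supplies a cut equal to $R^*$ at $u$. A *model* is a pair $(b,\psi)$, where $b=\frac12\|\cdot-c\|^2+b_0\le h$ and $\psi$ is a maximum of finitely many cuts. For $\beta>0$, its *soft value* is
$$m(b,\psi)=-\frac1\beta\log\Big[\Big(\frac\beta{2\pi}\Big)^{\dim E/2}\int_Ee^{-\beta(b(u)+\psi(u))}\,du\Big].$$
Its *mean* $\bar u$ is the mean of the density proportional to the integrand. Here $E$ is any finite-dimensional subspace containing $c$ and the slopes of the cuts. Neither quantity depends on the choice of $E$.

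The second is a *locator*, which plays a game with margin $\rho>0$. In each round it proposes $x\in H$ and receives a unit vector $q$. A point $\theta$ *survives* if $\langle q,\theta-x\rangle\ge\rho$ in every round so far. The locator may call the $R$-oracle, and it *wins* by naming a convex set $B\supseteq\Theta_0$ with no survivor. Lemma 8 constructs locators.

The *sliding localization* algorithm runs in stages. Between stages it holds numbers $\ell,\Delta$, a point $\hat u$, and a model $(b,a)$ with a single cut $a$, such that
$$\ell\le\min(b+a),\qquad L(\hat u)\le\ell+\Delta\le0.\tag{1}$$
Initially $\hat u=0$, $b=\frac12\|\cdot\|^2$, $a=\langle\cdot,\theta_1\rangle$ and $\Delta=-\ell=r^2/2$. A stage sets $\eta=\Delta/24$, takes $\beta,\rho$ from Proposition 9, and sets $\tau=2\eta/\rho^2$. Starting with $\psi=a$ and a new locator, it repeats the following steps.

1. Let $y=c-\bar u$, and let $x$ be the locator's current proposal. Call the $h$-oracle at $\vartheta=(y+\tau x)/(1+\tau)$. The answer $p$ gives a minorant $g(u)=h(p)-\langle u-p,\vartheta\rangle+\frac12\|u-p\|^2$ of $h$.
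2. Replace $b$ by a maximizer of $m(\cdot,\psi)$ on the segment $[b,g]$. Call the $R$-oracle at the new mean $\bar u$. If $b(\bar u)+R^*(\bar u)>m+1/\beta$, add the returned cut to $\psi$ and repeat this step.
3. If $m$ has risen by at most $\tau\eta$ since step 1, record the affine function $\Gamma(\theta)=h(p)+R^*(\bar u)+\langle p-\bar u,\theta\rangle$ and give the direction of $p-\bar u$ to the locator.

A stage has two exits.

- *Lower exit.* As soon as $m>\ell+9\eta$, take a convex combination $a$ of the cuts with $\min(b+a)=\min(b+\psi)$, and increase $\ell$ by $\Delta/4$.
- *Upper exit.* Suppose the locator wins with a set $B$, or a recorded $\Gamma$ is constant, in which case put $B=H$. Find convex weights $\lambda_i$ with $\sum_i\lambda_i\Gamma_i\le\ell+12\eta$ on $B$. Set $\hat u=\sum_i\lambda_ip_i$ and restore the model with which the stage began.

After either exit, multiply $\Delta$ by $3/4$. Once $\Delta\le\varepsilon$, return $\hat u$ and the slope $\hat\theta$ of $a$.

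**Dual algorithm.** If instead $R$ is strongly convex and the domain of $h$ is bounded, we run the same procedure with the players exchanged. The main example is the minimization of a convex function $f$ with 1-Lipschitz gradient on $H$ over a convex set $K$. Then $R^*=f$, $h$ is the indicator of $K$, and the oracles are the gradient of $f$ and linear minimization over $K$.

**Optimality.** Theorem 4 bounds each count from below even when calls to the other oracle are free. For polynomially decaying widths the bounds match ours up to constants, so there is no trade-off between the oracles. For arbitrary widths, and $\varepsilon/r^2$ below an absolute constant, our $R$-count is optimal within a factor $O(\log Q)$ and our $h$-count within $O(\log^2Q)$. We do not close these logarithmic gaps.

**Known vs. unknown subspaces.** Knowing the subspaces does not help the $R$-count, but it changes the exponent of the $h$-count. The reason is that the partial sums of an orthogonal sequence of vectors of equal length have widths of order $r/\sqrt n$, yet a linear oracle over them need never reveal a direction before a gradient does. When the subspaces are unknown, polynomial decay therefore saves gradients only for $s>1/2$.

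**Discussion.** A cutting-plane method could exploit small widths in each subproblem of an accelerated method, but restarting it after every gradient would multiply the two costs. Our method charges both oracles to one increasing quantity, the soft value. Each added cut raises it by a fixed amount. Each $h$-call either raises it or gives the locator a separating direction with margin $\rho$.

As with the center-of-gravity method, we count oracle calls and treat finite-dimensional integrals and convex programs as exact. We make no claim about running time. Unlike [1], we use oracle values and may call the $h$-oracle outside $\Theta$. The theorem of [1] also holds in every norm. Ours does not, and Theorem 4(d) shows that it cannot.

**Related work.** The $1/T$ rate is optimal for sparse methods when only the radius is bounded [3]. He, Mo and Wang [4] recently improved its constant. The closest result to ours is that of Lan and Zhou [2], whose two counts are the case $\delta=r$ of Corollary 2.

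In dimension $k$, Halbey, Welzel and Pokutta [5] use $\tilde O(k^2)$ linear minimizations and $\tilde O(k)$ first-order calls. They allow nonsmooth objectives and have a single factor of $\log(1/\varepsilon)$. For smooth objectives our counts are $O(\min(Q,k\log^2Q))$ and $O(\min(\sqrt Q,k\log^2Q))$, and the $k$-dimensional subspace may be unknown. Other cutting-plane approaches assume an accessible Fenchel representation [6] or adapt their working dimension to the observed subgradients [7]. Faster rates over strongly convex sets [8] rest on a different hypothesis. Entropy-based rates are known for greedy approximation and kernel quadrature [9, 10], where the objective is an explicit distance.

Several of our tools are borrowed. Centroid cuts and resisting oracles are classical [11]. The stages follow accelerated bundle-level methods [12], and the upper exit is an accuracy certificate [13]. Bubeck and Lee [14] combine gradient methods with cutting-plane centers. The soft value is the smoothed Moreau envelope used in [15]. Lemma 8 uses the perceptron argument and a determinant estimate in the style of [16]. The lower bounds adapt the string-guessing argument of [17] and Nesterov's tridiagonal quadratic [18].

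**Herding with a black-box loss.** Let $H$ be the Sobolev space of order $\nu>k/2$ on the $k$-torus, with feature map $\phi$. Consider minimizing $f(\mathbb E_\mu\phi)$ over probability measures $\mu$, where $f$ is smooth, convex and available only through a first-order oracle. Herding is the quadratic case [19]. Truncating Fourier series gives $d_n^2=O(\sum_{j\ge n}j^{-2\nu/k})$, so $s=\nu/k-1/2$. Corollary 2 then produces an $\varepsilon$-optimal measure from $O(\varepsilon^{-k/(2\nu)})$ maximizations over the torus and $O(\varepsilon^{-k/(2\nu+k)})$ gradients.

**Convergence results.** The formal statements follow, with proofs in the Appendix. For a function $N$, write
$$\bar N(\varepsilon)=\sum_{j\ge0:\ 2^j\varepsilon\le r^2}N(2^j\varepsilon).$$
Implied constants are absolute unless a subscript says otherwise.

**Theorem 1.** *Suppose that $h$ is 1-strongly convex, $\Theta$ has widths $(d_n)$, and $0<\varepsilon<r^2$. Sliding localization returns a pair with $L(\hat u)-D(\hat\theta)\le\varepsilon$ after*
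$$O(\bar N_R(\varepsilon))\ \text{ calls to the $R$-oracle}\qquad\text{and}\qquad O(\bar N_h(\varepsilon))\ \text{ calls to the $h$-oracle}.$$
*If the subspaces $V_n$ are given, the second count improves to $O(\bar N_h^\circ(\varepsilon))$.*

**Corollary 2.** *Let $Q=r^2/\varepsilon$. For every $\delta>0$, the two counts are respectively*
$$O\Big(S(\delta)\log(2Q)+\frac{\delta^2}\varepsilon\Big)\qquad\text{and}\qquad O\Big(S(\delta)\log(2Q)+\delta\sqrt{\frac{S(\delta)}\varepsilon}\Big).$$
*If $d_n=rn^{-s}$ with $s>0$, they are $O_s(Q^{1/(2s+1)})$ and $O_s(Q^{1/\max(2,2s+1)})$. With the subspaces given, the second is $O_s(Q^{1/(2s+2)})$.*

The dual algorithm has the same guarantees.

**Theorem 3.** *Theorem 1 and Corollary 2 hold with the oracles exchanged if $R$ is closed and 1-strongly convex, $h$ is convex, and $\operatorname{dom}h$ has widths $(d_n)$. In this case $\Theta$ may be unbounded.*

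In parts (a)–(c) below, "error" may be read as either the primal or the dual error.

**Theorem 4.** *Fix a sequence $(d_n)$, and let $H$ be infinite-dimensional in (a)–(c).*

*(a) Let $0<\varepsilon<r^2$. Any randomized method that knows $h$ and the subspaces and makes at most $N_R(\varepsilon)/28$ $R$-calls has expected error at least $\varepsilon/576$ on some instance of Theorem 1.*

*(b) Any deterministic method with fewer than $G$ $h$-calls and any finite budget of $R$-calls has error at least $\min_{n\le G}nd_n^2/(256G^2)$ on some instance of Theorem 1.*

*(c) Any deterministic method that knows $\Theta$, $R$ and the subspaces and makes fewer than $G$ $h$-calls has error at least $d_{2G}^2/(128G^2)$ on some instance of Theorem 1.*

*(d) For every $T\ge1$ there are a normed space, a 1-strongly convex $h$ on it, and $r>0$ with the following property. Any deterministic method that knows $h$ and makes $T$ $R$-calls has primal error $\Omega(r^2/(T\log^4(T+1)))$ on some instance with widths $r/\sqrt n$ in the dual norm.*

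## Appendix: Convergence Proofs

The upper bounds use three classical facts in finite dimension.

- *Grünbaum's inequality* [20]: under a log-concave probability density, a half-space containing the mean has mass at least $1/e$.
- *Prékopa's theorem* [21]: marginals of log-concave functions are log-concave.
- *Šidák's inequality* [22]: under a centered Gaussian, an intersection of symmetric slabs has mass at least the product of their masses.

The key lemma describes how the soft value responds to changes in the model.

**Lemma 5.** *Let the model $(b,\psi)$ have soft value $m$ and mean $\bar u$, and put $y=c-\bar u$.*

*(i) $m\ge\min(b+\psi)$.*

*(ii) If a cut $a$ satisfies $b(\bar u)+a(\bar u)>m+1/\beta$, adding it raises the soft value by at least $0.45/\beta$.*

*(iii) If $b$ maximizes $m(\cdot,\psi)$ on a segment with endpoint $g$, then $g(\bar u)\le b(\bar u)$.*

*(iv) Let $(b',\psi')$ be a model with $\psi'\ge\psi$, soft value $m'$ and mean $u'$. Then for every $p$,*
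$$b'(u')\le h(p)+\langle y,p-u'\rangle+m'-m.$$

*Proof.* Take $E$ to contain all the vectors involved. Part (i) follows by integrating $b+\psi\ge\min(b+\psi)+\frac12\|\cdot-u^\circ\|^2$, where $u^\circ\in E$ is the minimizer.

For (ii), let $\mu$ be the probability measure with density proportional to $e^{-\beta(b+\psi)}$. Direct calculation gives
$$m=b_0+\mathbb E_\mu\psi+\tfrac1\beta\mathrm{KL}\big(\mu\,\|\,\mathcal N(c,I/\beta)\big)=b(\bar u)+\mathbb E_\mu\psi+\tfrac1\beta\mathrm{KL}\big(\mu\,\|\,\mathcal N(\bar u,I/\beta)\big).$$
Hence $a(\bar u)>\mathbb E_\mu\psi+1/\beta$. The density proportional to $e^{-\beta(b(u)+z)}\mathbf 1\{z\ge\psi(u)\}$ is log-concave and has mean $(\bar u,\mathbb E_\mu\psi+1/\beta)$. By Grünbaum's inequality, imposing $z\ge a(u)$ keeps at most a fraction $1-1/e$ of its mass. Integrating out $z$ shows that $m$ rises by at least $-\beta^{-1}\log(1-1/e)\ge0.45/\beta$.

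For (iii), the function $g-b$ is affine. The derivative of $m(\cdot,\psi)$ in that direction is therefore $(g-b)(\bar u)$, and it must be nonpositive.

For (iv), hold $b_0$ and $\psi$ fixed. The soft value is convex in $c$ by Prékopa's theorem, and its gradient is $c-\bar u=y$. Thus $\tilde b=\frac12\|\cdot-(y+u')\|^2+b_0$ satisfies
$$m+\langle y,u'-\bar u\rangle\le m(\tilde b,\psi)\le m(\tilde b,\psi')\le m'+(\tilde b-b')(u').$$
The last step is Jensen's inequality, using that $\tilde b-b'$ is affine. Now $\tilde b(u')=b(\bar u)$. Also $\bar u$ minimizes $b+\langle y,\cdot\rangle$, so $b(\bar u)+\langle y,\bar u\rangle\le h(p)+\langle y,p\rangle$. Substitution gives the claim. □

The widths enter only through the next lemma. We write $S=S(\delta)$ and assume it is finite.

**Lemma 6.** *There is an operator $0\prec P\preceq I$, equal to the identity off a finite-dimensional subspace, such that $\|P\theta\|\le2\delta$ on $\Theta$ and $\det P\ge e^{-8S}$. It can be constructed from the subspaces $V_n$.*

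*Proof.* Let $n$ be the least power of two with $d_n\le\delta$. If $n=1$, take $P=I$. Otherwise let $k$ range over powers of two and put $E_k=V_1+V_2+V_4+\dots+V_k$. For $k<n$, the space $E_{2k}\ominus E_k$ has dimension less than $2k$, and each $\theta\in\Theta$ has a component of norm at most $d_k$ in it.

Let $P$ multiply this space by $(\delta/d_k)\sqrt{k/n}$ and fix $E_n^\perp$. Then $\|P\theta\|^2\le\delta^2\sum_{k<n}k/n+\delta^2\le2\delta^2$. Since $\sum_{k<n}k\log(n/k)\le2n\log2\le4\log2\sum_{k<n}k$,
$$-\log\det P\le\sum_{k<n}\Big(2k\log\frac{d_k}\delta+k\log\frac nk\Big)\le4\sum_{k<n}k\log\frac{2d_k}\delta\le8S.$$
The last step uses that $(k/2,k]$ contains at least $k/2$ integers $j$, each with $d_j\ge d_k>\delta$. □

Let $\gamma_\Sigma$ denote the centered Gaussian measure with covariance $\Sigma$.

**Lemma 7.** *Let $\Sigma\succeq\Sigma'\succ0$, and let $C$ be an intersection of $t$ symmetric slabs, each of $\gamma_{\Sigma'}$-mass at least $\alpha$. Then*
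$$\gamma_\Sigma(\theta+C)\ge e^{-\langle\theta,\Sigma^{-1}\theta\rangle/2}\,(\det\Sigma'/\det\Sigma)^{1/2}\,\alpha^t.$$

*Proof.* By symmetry, $\gamma_\Sigma(\theta+C)=e^{-\langle\theta,\Sigma^{-1}\theta\rangle/2}\int_C\cosh\langle\theta,\Sigma^{-1}v\rangle\,d\gamma_\Sigma(v)$, and $\cosh\ge1$. The density of $\gamma_\Sigma$ is at least $(\det\Sigma'/\det\Sigma)^{1/2}$ times that of $\gamma_{\Sigma'}$. Now apply Šidák's inequality. □

**Lemma 8.** *A locator can win in $O(S+S\delta^2/\rho^2)$ rounds with $O(S)$ calls to the $R$-oracle. If the subspaces are given, it can win in $O(S+\delta^2/\rho^2)$ rounds with no calls.*

*Proof.* Both locators use the following *centroid strategy* for a margin $\sigma$. Keep a Gaussian $\gamma_\Sigma$ with $\Sigma\succeq\sigma^2I$ on a finite-dimensional subspace $W$. Propose the mean of its restriction to the half-spaces $\langle q_i,\cdot-x_i\rangle\ge0$ from earlier rounds. On receiving a vector, enlarge $W$ to contain it by appending independent centered Gaussian coordinates. This changes neither the remaining mass nor its mean.

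By Grünbaum's inequality, the mass after $t$ rounds is positive and at most $(1-1/e)^t$. If $\theta$ survives with margin $\sigma$, the remaining region contains $\theta_W+\{v:|\langle q_i,v\rangle|\le\sigma,\ i\le t\}$, where $\theta_W$ is the projection on $W$. Lemma 7 with $\Sigma'=\sigma^2I$ and $\alpha=0.68$ gives
$$0.07\,t\le\tfrac12\langle\theta_W,\Sigma^{-1}\theta_W\rangle+\tfrac12\log\det(\Sigma/\sigma^2).\tag{2}$$

*Known subspaces.* Take $\sigma=\rho$ and $\Sigma=\rho^2P^{-2}$, with $W$ initially the range of $I-P$. If a point of $B=\{\theta:\|P\theta\|\le2\delta\}$ survives, (2) gives $0.07t\le2\delta^2/\rho^2+8S$. This proves the second claim.

*Unknown subspaces.* We build an orthonormal basis $e_1,e_2,\dots$ of $W$, starting from $W=\{0\}$. To *probe* $e_j$, call the $R$-oracle at $\pm(4r^2/\delta)e_j$. Let $s_j$ be the answer with the larger value of $w_j=|\langle e_j,s_j\rangle|$. Since $R\ge0$ on $\Theta$ and $R\le4r^2$ on $\Theta_0$, optimality of the answers gives
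$$\Theta_0\subseteq B:=\{\theta:|\langle e_j,\theta\rangle|\le w_j+\delta\text{ for all }j\}.$$
Call $j$ *wide* if $w_j>4\delta$, and *narrow* otherwise.

To absorb a vector not in $W$, append its normalized component orthogonal to $W$ as the next $e_j$, and probe it. If $j$ is wide and $s_j\notin W$, absorb $s_j$ in turn. Each such chain adds at most one narrow index.

For wide $i$ and any $j\ge i+2$ we have $s_i\perp e_j$. So among wide indices of one parity, each $s_j$ is at distance at least $w_j$ from the span of its predecessors. The first $k$ of these vectors span a parallelepiped of volume at least $\prod w_j$. By Lemma 6 that volume is at most $(2\delta)^k/\det P$, because $P^{-1}\succeq I$ expands $k$-volumes by at most $\det P^{-1}$. Adding the two parities,
$$\sum_{j\text{ wide}}\log\frac{w_j}{2\delta}\le16S.\tag{3}$$
Each term exceeds $\log2$. Hence there are at most $24S$ wide indices, and every chain ends.

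Run the centroid strategy with $\sigma=25\delta$, absorbing each received vector. Give coordinate $j$ standard deviation $\sigma_j=\sigma$ if it is narrow, and $\sigma_j=\sigma w_j/(2\delta)$ if it is wide. On $B$ we have $|\langle e_j,\theta\rangle|\le\sigma_j/5$ for all $j$, and after $t$ rounds $\dim W\le t+24S$. If $B$ has a survivor, (2) and (3) give
$$0.07t\le(t+24S)/50+16S,$$
so $t\le330S$. Thus $O(S)$ rounds and $O(S)$ calls suffice at margin $\sigma$.

It remains to simulate one round of margin $\sigma$ by $k=\lceil\sigma^2/\rho^2\rceil$ rounds of margin $\rho$. Start at the centroid $x$, and after each round move the proposal by $\rho q$. Each move decreases the squared distance to every survivor $\theta$ by at least $\rho^2$. If $z$ is the total displacement, then
$$2\langle z,\theta-x\rangle\ge k\rho^2+\|z\|^2\ge2\sigma\|z\|.$$
If $z=0$, the first inequality shows that nothing survives. Otherwise, pass $z/\|z\|$ to the centroid strategy. □

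We can now analyze a stage.

**Proposition 9** (Convergence of a stage). *Choose $\delta_1$ within a factor two of attaining $N_R(\eta)$, and set*
$$M=8S(\delta_1)+144\delta_1^2/\eta,\qquad\beta=M/\eta.$$
*Choose $\delta_2$ within a factor two of attaining $N_h(\eta)$, and use the locator for $\delta_2$ with $\rho^2=\delta_2\sqrt{S(\delta_2)\eta}$. Then the stage preserves (1) and makes $O(N_R(\eta))$ $R$-calls and $O(N_h(\eta))$ $h$-calls. With the subspaces given, the same holds with $N_h^\circ$ in place of $N_h$ and $\rho^2=\delta_2\sqrt\eta$.*

*Proof.* *Counting calls.* By Lemma 5(i), $m$ starts at or above $\ell$. It never decreases, and the stage ends once it exceeds $\ell+9\eta$. By Lemma 5(ii), at most $20M+1$ cuts are added, so $\psi$ always has at most $22M$ cuts.

At most $9/\tau$ completed iterations raise $m$ by more than $\tau\eta$. Every other iteration, except possibly the last, is a round of the locator's game. By Lemma 8, the number of $h$-calls is
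$$O\big(\rho^2/\eta+S(\delta_2)+S(\delta_2)\delta_2^2/\rho^2\big)=O(N_h(\eta)).$$
With the subspaces given, it is $O(\rho^2/\eta+S(\delta_2)+\delta_2^2/\rho^2)=O(N_h^\circ(\eta))$. Every $R$-call adds a cut, completes step 2, or belongs to a probe. There are therefore $O(M+N_h(\eta))=O(N_R(\eta))$ of them.

*Lower exit.* Let $u^\circ$ minimize $b+\psi$. Then $\theta^\circ=-\nabla b(u^\circ)$ is a convex combination of the slopes active at $u^\circ$. The same combination of cuts is the required $a$. If $\theta_j$ are the slopes of $\psi$, then
$$(b+\psi)(u^\circ+v)\le\min(b+\psi)+\tfrac12\|v\|^2+\max_j\langle\theta_j-\theta^\circ,v\rangle.$$
The last term is at most $\eta$ on $C=\{v:|\langle\theta_j,v\rangle|\le\eta/2\text{ for all }j\}$.

Take $P$ from Lemma 6 for $\delta_1$, and enlarge $E$ to contain the range of $I-P$. Under covariance $P^2/\beta$, each $\langle\theta_j,v\rangle$ has standard deviation at most $2\delta_1/\sqrt\beta\le\eta/6$. Lemma 7 gives
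$$\gamma_{I/\beta}(C)\ge e^{-8S(\delta_1)}(0.997)^{22M}\ge e^{-2M}.$$
Hence $m\le\min(b+\psi)+\eta+2M/\beta=\min(b+\psi)+3\eta$. At this exit, therefore, $\min(b+\psi)>\ell+6\eta=\ell+\Delta/4$, and (1) is preserved.

*Upper exit.* Consider an iteration that records a function $\Gamma$. Let $m$ be the soft value at its start. Let $b',u',m'$ be the quadratic, mean and soft value at its end, and put $q=p-u'$. Parts (iii) and (iv) of Lemma 5 give
$$h(p)+\langle q,\vartheta\rangle+\tfrac12\|q\|^2=g(u')\le b'(u')\le h(p)+\langle q,y\rangle+m'-m.\tag{4}$$
Since $y-\vartheta=\tau(\vartheta-x)$ and $m'-m\le\tau\eta$, it follows that
$$\langle q,\vartheta-x\rangle\ge\frac{\|q\|^2}{2\tau}-\eta.$$
The first inequality in (4), the test in step 2, and $1/\beta\le\eta$ also give
$$\Gamma(\vartheta)\le b'(u')+R^*(u')\le m'+1/\beta\le\ell+10\eta.$$
So every $\theta$ with $\Gamma(\theta)\ge\ell+12\eta$ has $\langle q,\theta-\vartheta\rangle\ge2\eta$, and hence
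$$\langle q,\theta-x\rangle\ge\eta+\frac{\|q\|^2}{2\tau}\ge\rho\|q\|.$$
Such a point survives this round if $q\ne0$, and cannot exist if $q=0$.

At the upper exit, then, the convex set $\{(\Gamma_i(\theta))_i:\theta\in B\}$ misses the orthant on which all coordinates are at least $\ell+12\eta$. A separating hyperplane supplies the required weights $\lambda_i$.

By Fenchel's inequality, $L(p_i,\theta)\le\Gamma_i(\theta)$. Convexity now gives
$$L(\hat u,\theta)\le\ell+\Delta/2\le0\qquad\text{for all }\theta\in\Theta_0.$$
Taking $\theta=\theta_1$ yields $\frac12\|\hat u\|^2-r\|\hat u\|\le0$, so $\|\hat u\|\le2r$. A best response $\theta$ to $\hat u$ then has $R(\theta)\le\langle\hat u,\theta-\theta_1\rangle\le4r^2$ and lies in $\Theta_0$. Therefore $L(\hat u)\le\ell+\Delta/2$, and (1) is preserved. □

*Proof of Theorem 1.* The initial values satisfy (1). Since $b\le h$ and $a$ is a cut, $D(\hat\theta)\ge\min(b+a)\ge\ell$. The final gap is thus at most $\Delta\le\varepsilon$.

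For each $j$, at most three stages have $2^j\varepsilon\le\Delta<2^{j+1}\varepsilon$. Each of the three functions $N$ is nonincreasing and satisfies $N(\Delta/24)\le24N(\Delta)$. Summing Proposition 9 over the stages gives the counts. □

*Proof of Corollary 2.* For the first claim, use the same $\delta$ in every term of $\bar N$.

If $d_n=rn^{-s}$, then $S(d_n)\le(1+s)n$. Taking $\delta=d_n$ with $n=\lceil Q^{1/(2s+1)}\rceil$ gives $N_R=O_s(Q^{1/(2s+1)})$. The same bound holds for $N_h$, and $\delta=r$ also gives $N_h\le1+\sqrt Q$. Taking $n=\lceil Q^{1/(2s+2)}\rceil$ gives $N_h^\circ=O_s(Q^{1/(2s+2)})$. In each case the sum defining $\bar N$ is bounded by a geometric series. □

*Proof of Theorem 3.* Apply Theorem 1 to $\tilde L(\theta,v)=R(\theta)+\langle\theta,v\rangle-h(-v)=-L(-v,\theta)$, with $v\in-\operatorname{dom}h$. This preserves the gap and the widths and exchanges the oracles. □

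In parts (a) and (d) of Theorem 4 we specify $R^*$ as a maximum of affine pieces. Then $\Theta$ is the convex hull of their slopes, $R$ is the conjugate function, and the slope of any maximal piece is a valid answer.

*Proof of Theorem 4(a).* Let $n\ge1$ be the last index with $d_n^2>n\varepsilon$. Put
$$\rho=\tfrac1{12}\sqrt{\varepsilon/n},\qquad m_j=1+\big\lfloor\log_{12}(d_j/\sqrt{n\varepsilon})\big\rfloor\quad(j\le n),\qquad M=\sum_jm_j\ge n.$$
The choice $\delta^2=(n+1)\varepsilon$ shows that $N_R(\varepsilon)\le n+2+n\log2+M\log12\le7M$. So the method makes at most $M/4$ calls.

Let $u_1,\dots,u_n$ now denote $n$ fixed orthonormal coordinates of $u$. Draw independent uniform signs $\xi_{jk}$ for $k\le m_j$, and define
$$\rho_{jk}=3^{m_j-k}\rho,\qquad a_{jk}=4^{1-k}d_j,\qquad c_{jk}=\sum_{i<k}\xi_{ji}\rho_{ji},\qquad u^*_j=c_{j,m_j+1}.$$
All other coordinates of $u^*$ are zero. Let $h=\frac12\|\cdot\|^2$, and let $R^*$ be the maximum of the pieces
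$$a_{jk}\big(\rho_{jk}/2-\xi_{jk}(u_j-c_{jk})\big)\quad(k\le m_j),\qquad\pm a_{j,m_j+1}(u_j-u_j^*).$$
The coordinate subspaces show that $\Theta$ has widths $(d_j)$.

Since $\xi_{jk}(u^*_j-c_{jk})\ge\rho_{jk}/2$, we have $R^*(u^*)=0$. Since $12^{m_j}\le d_j/(n\rho)$, we have $a_{j,m_j+1}\ge n|u_j^*|$, so $-u^*\in\partial R^*(u^*)$. Hence $u^*$ minimizes $L$. Strong convexity and the inequality $R(\theta)\ge\langle u^*,\theta\rangle$ give
$$L(u)-L_*\ge\tfrac12\|u-u^*\|^2,\qquad L_*-D(\theta)\ge\tfrac12\|\theta+u^*\|^2.\tag{5}$$

The oracle reveals signs only as needed. At a query $u$, for each unfinished coordinate $j$, let $k$ be its first unrevealed index and put $v_j=a_{jk}(\rho_{jk}/2+|u_j-c_{jk}|)$. This bounds piece $(j,k)$ at $u$. It also bounds every later piece of that coordinate, as those are at most $\frac14a_{jk}(\frac53\rho_{jk}+|u_j-c_{jk}|)$.

Reveal the next sign in a coordinate with the largest $v_j$. With conditional probability at least $1/2$, its piece equals $v_j$ and so dominates all undetermined pieces. Repeat, updating the $v_j$, until this happens or no signs remain. Then answer with a largest determined piece.

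Each call reveals at most two signs in expectation. So at least $M/2$ signs remain hidden in expectation, and given the history they are independent and uniform. Each contributes at least $\rho^2$ to the conditional variance of $u^*$. By (5), either expected error is at least $\rho^2M/4\ge\varepsilon/576$. Some choice of signs attains at least this average. □

*Proof of Theorem 4(b) and (c).* For $a\ge0$ and orthonormal vectors $e_1,\dots,e_{G+1}$, write $\theta_j=\langle\theta,e_j\rangle$ and set
$$f(\theta)=\frac18\Big[(a-\theta_1)^2+\sum_{j<G}(\theta_j-\theta_{j+1})^2+\big(\theta_G/\sqrt G-\theta_{G+1}\big)^2\Big].$$
This function is convex with 1-Lipschitz gradient. So $h(u)=f^*(-u)$ is 1-strongly convex, and its oracle is equivalent to evaluating $f$ and $\nabla f$. Let $R=0$ on $\Theta$, so that $D=-f$.

For (b), put $x_i=a(e_1+\dots+e_i)$ and
$$\Theta=\operatorname{conv}\{x_0,\dots,x_G\},\qquad a^2=\frac1{2G}\min_{n\le G}nd_n^2.$$
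For $n\le G$ and $k=\lceil G/n\rceil$, every vertex is within $a\sqrt k\le d_n$ of some vertex $x_{ik}$ with $0\le i<n$. Since $x_0=0$ and $\Theta$ spans at most $G$ dimensions, $\Theta$ has the required widths.

On the hyperplane $\theta_{G+1}=0$, the function $f$ has minimum $a^2/(16G)$. It is attained at $\theta^*=\sum_{j\le G}a(1-\frac j{2G})e_j\in\Theta$. The best response to $\theta^*$ is
$$u^*=-\nabla f(\theta^*)=\frac a{8\sqrt G}\,e_{G+1}.$$
As $u^*\perp\Theta$, this pair is a saddle point. Any $u\perp e_{G+1}$ therefore has primal error at least $\frac12\|u^*\|^2=a^2/(128G)$. Any $\theta\in\Theta$ with $\theta_G=0$ has $f(\theta)\ge a^2/(8G)$, and so has dual error at least $a^2/(16G)$. Outputs outside $\Theta$ have infinite dual error.

Choose $e_k$ during the $k$-th $h$-call, orthogonal to the earlier $e_j$ and to all queries so far, including the current one. The answer depends only on $e_1,\dots,e_k$. For an $R$-query $u$ made after $k$ $h$-calls, $\langle u,x_i\rangle$ is constant for $i\ge k$, so some $x_i$ with $i\le k$ is a valid answer. At the end, choose the remaining vectors, including $e_G$ and $e_{G+1}$, orthogonal to all queries and outputs. This proves (b).

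For (c), let $\Theta$ be the ball of radius $d_{2G}$ in a known subspace $V$ of dimension $2G$, and let $a^2=d_{2G}^2/G$. Choose $e_1,\dots,e_G$ as before, but inside $V$ and without regard to $R$-queries or the primal output. Each must satisfy at most $2G-1$ orthogonality conditions, so this is possible. Choose $e_{G+1}$ orthogonal to $V$, the $h$-queries and the outputs. Again $\theta^*\in\Theta$ and $u^*\perp\Theta$, so both errors are at least $a^2/(128G)$. □

*Proof of Theorem 4(d).* Put $m=T+1$ and $K=32m$, and let $F_0$ be an index set of size $K^m$. On the simplex in $\mathbb R^{F_0}$ let
$$h(u)=\frac{1}{4m\log K}\sum_iu_i\log u_i\in[-\tfrac14,0],$$
with $h=\infty$ elsewhere. By Pinsker's inequality, $h$ is 1-strongly convex for the norm $\|\cdot\|_1/\sqrt{4m\log K}$.

Treat the output as query $m$. At the $k$-th query $u$, let $F_k$ consist of the $|F_{k-1}|/K$ indices of $F_{k-1}$ with the smallest $|u_i|$. Let $\sigma_k$ carry the signs ($\pm1$) of $u$ on $F_{k-1}\setminus F_k$ and vanish elsewhere. Define $R^*$ as the maximum over $1\le k\le m$ of
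$$A_k(u)=1-\frac k{4m}-\sum_{i\in F_k}u_i,\qquad B_k(u)=\langle\sigma_k,u\rangle-1.$$
At query $k$, put $w=\sum_{i\in F_{k-1}}|u_i|$. All later pieces are at most $1-\frac{k+1}{4m}+\frac wK$ there. This is at most $A_k(u)$ if $w\le4$, and at most $B_k(u)$ if $w>4$. So the pieces already defined provide a valid answer.

An output in the simplex has $A_m\ge1/2$, hence $L\ge1/4$. The vertex indexed by $F_m$ has $L\le0$. The primal error is therefore at least $1/4$.

It remains to bound the widths. For a coordinate $i$, let $j$ be the largest index with $i\in F_j$. The slopes have $i$-th entries $-\mathbf 1\{k\le j\}$ and $\pm\mathbf 1\{k=j+1\}$, the last sign depending only on $i$. Now $\mathbf 1\{k\le j\}$ is the inner product of two indicator vectors: that of the dyadic intervals of length at most $m$ containing $k$, and that of the intervals in the binary decomposition of $\{1,\dots,j\}$. Append one standard basis block for the entries of the second type. Every entry is then an inner product of a vector attached to the slope with a vector attached to the coordinate. There are $O(m)$ distinct vectors, each of squared norm $O(\log m)$.

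The Johnson–Lindenstrauss lemma [23] maps any $N\ge2$ vectors of norm at most one into $\mathbb R^{n-1}$ while changing their inner products by $O(\sqrt{\log N/n})$. So the slopes lie within $O(\log^{3/2}m/\sqrt n)$, in $\ell_\infty$, of a subspace of dimension less than $n$. In the dual norm, $\Theta$ thus has widths $r/\sqrt n$ with $r^2=O(m\log^4m)$, which proves the claim. □

*Proof of the optimality claims.* For any $\delta$ with $S(\delta)$ finite, let $n$ be the first index with $d_n\le\delta$. Then $S(\delta)\ge n\log2$, so $N_R(\varepsilon)=\Omega(\min_n\{n+d_n^2/\varepsilon\})$. For $d_n=rn^{-s}$ this is $\Omega(Q^{1/(2s+1)})$. Parts (b) and (c) give errors $\Omega(r^2G^{-\max(2,2s+1)})$ and $\Omega_s(r^2G^{-2s-2})$. All three match Corollary 2.

For arbitrary widths, $\bar N_R=O(N_R\log(2Q))$, which matches part (a) within that factor. Next put
$$N_-=\min_n\{n+d_n\sqrt{n/\varepsilon}\}\ge2.$$
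If $G\le N_-/2$, then $nd_n^2\ge G^2\varepsilon$ for all $n\le G$. By part (b), error below $\varepsilon/256$ requires $\Omega(N_-)$ $h$-calls. Conversely, $\delta=\max(d_n,\sqrt\varepsilon)$ has $S(\delta)=O(n\log(2Q))$, so Corollary 2 uses $O(N_-\log^2(2Q))$ $h$-calls. Finally, changing $\varepsilon$ by a constant factor changes $N_R$ and $N_-$ by at most a constant factor. □
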